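# Threshold Theorems for Low-Rank Dynamic Mode Decomposition and Stable Linear State-Space Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shin, Lu, and Zavala showed that rank-$n$ dynamic mode decomposition (DMD) with $s$ delays is equivalent to an order-$n$ subspace identification (SID) problem whose states are read from a stored window of data. We determine how many states are needed when they must instead come from a stable linear time-invariant recursion that receives one sample at a time. The results hold for $s\ge2$ and are worst-case over records of any length and output dimension. To stay within a data-independent factor of the DMD error, $ns$ states are necessary and sufficient. For closed records (first and last windows equal), the exact number is $n+(s-1)\max\{n-s+1,0\}$, which reaches about $n^2/4$. If the relative error only has to vanish with that of DMD, the exact numbers are $n+(s-1)\lceil n/s\rceil$ for all records and $n+(s-1)\lfloor n/s\rfloor$ for closed records. The lower bounds come from ill-conditioned records with at most $3n$ outputs.

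**Keywords:** system identification, dynamic mode decomposition, realization theory, lower bounds

## 1 Introduction

This paper asks whether a good rank-$n$ DMD fit guarantees a good state-space predictor of order $n$ and, if not, which order it does guarantee.

DMD regresses each snapshot, or each window of $s$ snapshots, on its predecessor [1,2]. Héas and Herzet solved the rank-constrained regression in closed form [3]. SID builds state-space models from the same kind of data matrices [4], and its predictor-based variants are closely tied to vector autoregression [5]. Shin, Lu, and Zavala [6] proved two equivalences. Error-free rank-$n$ models correspond to error-free order-$n$ models, and the DMD and SID optimization problems have the same value on every record. In the second result, however, each state is computed from a whole window of data. An observer, which [6] proposes for state estimation, retains only its own state between samples. The natural strengthening of [6] would say that an observer of order $n$ can nearly attain the DMD error.

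For a prescribed linear filter, the minimal order is a Hankel rank [7]. Zhou, Gao, and Li compute the dimension needed to realize prescribed functions of a history exactly [8]. Neither result settles our question, because a predictor may use any filter that fits the data. Ran-Milo, Assos, and Hazan prove a lower bound on the number of fixed filters needed by online predictors with bounded coefficients [9]; our predictors may be fitted in hindsight and have arbitrary gains. Closest in spirit is the work of Lindquist and Picci [10] and Dahlén, Lindquist, and Mari [11]. They showed that the order of a valid stochastic model can exceed the rank found by SID. Their obstruction is positivity of a covariance extension, whereas ours is memory.

We show that the strengthening is false, and we find the exact order needed in four settings (Table 1). We are not aware of earlier bounds for this comparison beyond the immediate ones, $n$ and $ns$. The lower bounds combine the Hankel rank argument of [7] with a linear version of the one-time pad [12]. The upper bounds use a shift-and-project recursion of the kind found in [13,14], together with column selection [15] and the pivoting idea of the Berlekamp–Massey algorithm [16].

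| Requirement on the predictor | All records | Closed records |
|---|---|---|
| Error within a constant factor of DMD (Theorem 1) | $ns$ | $n+(s-1)(n-s+1)_+$ |
| Relative error vanishes with that of DMD (Theorem 2) | $n+(s-1)\lceil n/s\rceil$ | $n+(s-1)\lfloor n/s\rfloor$ |

*Table 1. Necessary and sufficient order of a stable linear predictor.*

Section 2 states the two problems and the threshold theorems. Section 3 constructs the hard records, and Section 4 constructs the matching predictors. Section 5 discusses the smallest closed counterexample.

## 2 Threshold Results

We fix integers $n\ge1$ and $s\ge2$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_i$ for the $i$th largest singular value, $e_i$ for a coordinate vector, and $(x)_+=\max\{x,0\}$. Semicolons denote vertical stacking.

A *record* is a sequence $\{y_k\in\mathbb R^m\}_{k=1-s}^{\ell}$ with any $m,\ell\ge1$. We label each window by its newest sample:
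$$
\mathbf y_k:=[y_{k-s+1};\dots;y_k],\qquad
\mathbf Y_p:=[\mathbf y_0\ \cdots\ \mathbf y_{\ell-1}],\qquad
\mathbf Y_f:=[\mathbf y_1\ \cdots\ \mathbf y_\ell].
$$
The record is *closed* if $\mathbf y_0=\mathbf y_\ell$. Examples are whole periods of a periodic signal and experiments that start and end at rest.

### 2.1 Dynamic Mode Decomposition

The optimal DMD error is
$$
D_n:=\min_{\operatorname{rank}\Theta\le n}\|\mathbf Y_f-\Theta\mathbf Y_p\|_F. \tag{1}
$$
By [6, Theorem 2], this is also the value of the SID problem. That problem minimizes $\|\mathbf Y_f-\Gamma[x_1\cdots x_\ell]\|_F$ over all $\Gamma$ and all states of the form $x_{k+1}=Q^\top\mathbf y_k\in\mathbb R^n$.

### 2.2 Recursive State-Space Prediction

We keep this objective but require the states to obey a recursion of order $N\ge1$:
$$
\begin{aligned}
R_N:=\inf_{\Gamma,F,G,x_1}\ &\|\mathbf Y_f-\Gamma[x_1\ \cdots\ x_\ell]\|_F\\
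\text{s.t. }\ &x_{k+1}=Fx_k+Gy_k\in\mathbb R^N,\qquad \rho(F)<1,
\end{aligned}\tag{2}
$$
where $\rho$ is the spectral radius. Every stable observer $x_{k+1}=Ax_k+G(y_k-Cx_k)$ is feasible. As in [6], no structure is imposed on $\Gamma$.

The value $R_N$ is nonincreasing in $N$. Both $D_n$ and $R_N$ are unchanged by orthogonal changes of output coordinates and by appending zero channels.

**Remark 1.** Stability prevents the free initial state from encoding the future. For large $\mu$, the unstable recursion $x_{k+1}=\mu(x_k-y_k)$ has a solution with $x_k=y_k+O(1/\mu)$, which would "predict" any record.

### 2.3 Threshold Theorems

The proofs in this subsection rest on Propositions 1–5, which are proved in Sections 3 and 4.

**Theorem 1.** *Consider the inequality $R_N\le\kappa D_n$, where $\kappa<\infty$ may depend only on $(n,s,N)$.*

*(a) Some $\kappa$ works for all records if and only if $N\ge ns$. In that case $\kappa=1$ works.*

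*(b) Some $\kappa$ works for all closed records if and only if $N\ge n+(s-1)(n-s+1)_+$. In that case $\kappa=2^{t+1}s^2(n+2)$ works, where $t:=\min\{n,s-1\}$.*

*Proof of (a).* Sufficiency is Proposition 3(a). If $N<ns$, Propositions 1 and 2(b) give, for every $\lambda\ge1$, a record with $D_n\le\sqrt{ns}+1$ and $R_N\ge\lambda/(4n)$. ∎

*Proof of (b).* Sufficiency is Proposition 4. Let $N$ be below the threshold. If $n\ge s$, Propositions 1 and 2(a) give, for every $\lambda\ge1$, a closed record with $D_n\le n\sqrt s+1$ and $R_N\ge\lambda/2$. If $n<s$, Propositions 1 and 2(c) give closed records with $D_n\to0$ and $R_N\ge1/2$. ∎

**Theorem 2.** *For sequences of records with $\mathbf Y_f\ne0$, consider the implication*
$$
D_n/\|\mathbf Y_f\|_F\to0\quad\Longrightarrow\quad R_N/\|\mathbf Y_f\|_F\to0. \tag{3}
$$

*(a) It holds for all sequences if and only if $N\ge n+(s-1)\lceil n/s\rceil$.*

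*(b) It holds for all sequences of closed records if and only if $N\ge n+(s-1)\lfloor n/s\rfloor$.*

*Proof.* Sufficiency is Proposition 5. Below the thresholds, apply Proposition 1 to Proposition 2(d) for (a) and to Proposition 2(c) for (b). This gives records with $D_n\to0$, $1\le\|\mathbf Y_f\|_F\le\sqrt{ns}+1$, and $R_N\ge1/2$. ∎

Thus either guarantee holds at order $N=n$ only for closed records with $s>n$. The largest value over $s$ of the threshold in Theorem 1(b) is $\lfloor(n+2)^2/4\rfloor-1$. Hence no fixed multiple of $n$ gives a constant-factor guarantee for all $n$ and $s$, even on closed records.

**Remark 2.** The base $2$ in Theorem 1(b) cannot be lowered in general. For $n=s-1$ and $N<2n$, Propositions 1 and 2(e) force $\kappa\ge\frac12\binom{2n}{n}^{1/2}\ge2^{n-1}/\sqrt{2n+1}$.

## 3 Hard Records

We start from a signal whose windows nearly have rank $n$, but whose next sample is unpredictable in $r$ directions. A weak extra channel announces each sample $s$ steps ahead. The announcement is hidden by a mask, which a third channel reveals $s-1$ steps later. DMD sees both in one window and subtracts them. A recursion must store the masked announcements while keeping them out of its output.

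### 3.1 Masked Announcements

A *burst* is a sequence $\{a_k\in\mathbb R^p\}_{k\in\mathbb Z}$ that vanishes outside $0\le k\le T$. Its windows are $\mathbf a_k:=[a_{k-s+1};\dots;a_k]$. A *design* is a finite list of bursts with common $p$ and $T$. Each burst is *observed* at the times $-s\le k\le H:=T+2s$. In a *cut* design, the last burst is observed only up to its last nonzero sample.

Let $\mathbf A$ be the matrix whose columns are all observed nonzero windows. Let $\tau$ be its Frobenius distance to the matrices of rank at most $n$. For $0\le r\le p$ and $\beta>0$, the design is *$(r,\beta)$-hard* if the following two conditions hold.

**(H1)** $\sigma_n(\mathbf A)\ge\beta$.

**(H2)** For every unit vector $w\in\operatorname{span}\{e_1,\dots,e_r\}$ and all $\varphi_0,\varphi_1,\ldots\in\mathbb R^p$,
$$
\sum_{\text{bursts}}\ \sum_{k\text{ observed}}\Big(w^\top a_k-\sum_{j\ge0}\varphi_j^\top a_{k-1-j}\Big)^2\ge\beta^2 .
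$$

**Proposition 1.** *Take an $(r,\beta)$-hard design, $N<n+(s-1)r$, and $\delta>0$. There is a record with $m=3p$ such that*
$$
D_n\le\tau+\delta,\qquad \|\mathbf A\|_F\le\|\mathbf Y_f\|_F\le\|\mathbf A\|_F+\delta,\qquad R_N\ge\beta/2 .
$$
*The record is closed if the design is not cut.*

*Proof. Step 1: the record.* Write $y_k=[a_k;b_k;c_k]$ and take $\mu,\varepsilon\in(0,1]$. Each burst defines an *experiment* with
$$
b_k=\mu\varepsilon\,a_{k+s},\qquad c_k=0 .
$$
For each $i\le p$ we add three *probe* experiments, observed for $-s\le k\le H$. Their only nonzero entries are
$$
\text{(P1) } a_0=\mu e_i;\qquad \text{(P2) } b_{-s}=\mu^2\varepsilon e_i;\qquad \text{(P3) } b_0=c_{s-1}=\mu e_i .
$$
Take $\nu$ from Lemma 1 (Appendix A) with $h=H+s$. The record starts with $\mathbf y_0=0$. It then lists the observed samples of each experiment, with a gap of $\nu$ zeros before each one. A cut experiment comes last.

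Every uncut experiment ends with $s$ zeros. So no window mixes two experiments, and the record is closed when the design is not cut. From now on, $k$ is the local time within an experiment.

*Step 2: the DMD error.* The vector
$$
\tilde{\mathbf a}_k:=\big[a_{k-s+1};\dots;a_{k-1};\,(b_{k-s}-c_{k-1})/(\mu\varepsilon)\big]
$$
is a linear function of $\mathbf y_{k-1}$. Predict $\mathbf a_k$ by projecting $\tilde{\mathbf a}_k$ onto the $n$ leading left singular vectors of $\mathbf A$, and predict the other channels by zero. This defines a map $\Theta$ of rank at most $n$.

In the burst experiments $\tilde{\mathbf a}_k=\mathbf a_k$, so their $a$-channels contribute a residual of norm $\tau$. In the probes $\|\tilde{\mathbf a}_k\|\le\mu$, because the two entries of (P3) cancel. All remaining entries of $\mathbf Y_f$ and of the residual therefore have total norm $O(\mu)$, uniformly in $\varepsilon$. We fix $\mu$ so small that the first two conclusions hold for every $\varepsilon$.

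*Step 3: predictors started from rest.* For a triple $(F,G,\Gamma)$ of order $N$, define in each experiment the zero-state response
$$
x_k^0:=\sum_{j\ge0}F^jGy_{k-1-j},\qquad o_k:=\Gamma x_k^0 ,
$$
using only the samples of that experiment. Let $\eta^2$ be the sum of $\|\mathbf y_k-o_k\|^2$ over all experiments and observed times. We claim that, for all sufficiently small $\varepsilon$,
$$
\eta>\beta/\sqrt2\quad\text{for every triple of order }N. \tag{4}
$$

Suppose instead that there are triples with $\eta\le\beta/\sqrt2$ along a sequence $\varepsilon\to0$. Split $G=[G_a\ G_b\ G_c]$ and set
$$
K_j:=\Gamma F^jG_a,\qquad B_j:=\mu\varepsilon\,\Gamma F^jG_b .
$$
All observed outputs $o_k$ are bounded along the sequence. The probes then give three facts.

- In (P1), $o_{j+1}=\mu K_je_i$. Hence $K_j$ is bounded for $j\le H-1$.
- In (P2), $o_{j+1-s}=\mu B_je_i$. Hence $B_j$ is bounded for $j\le H+s-1$.
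- In (P3), $o_{j+1}=B_je_i/\varepsilon$ for $j\le s-2$, since $c_{s-1}$ has not yet entered the state. Hence $B_j\to0$ for $j\le s-2$.

Pass to a subsequence on which these matrices converge, and denote limits by bars. In the burst experiments,
$$
\bar o_k=\bar B_{s-1}a_k+\sum_{j\ge0}(\bar K_j+\bar B_{j+s})a_{k-1-j}.
$$
These outputs still have total error at most $\beta/\sqrt2<\beta$.

Let $C_a$ extract $a_k$ from $\mathbf y_k$. If $\operatorname{rank}\bar B_{s-1}<r$, then some unit $w\in\operatorname{span}\{e_1,\dots,e_r\}$ satisfies $w^\top C_a\bar B_{s-1}=0$. The prediction $w^\top C_a\bar o_k$ then uses only past samples and contradicts (H2). Thus
$$
\operatorname{rank}\bar B_{s-1}\ge r. \tag{5}
$$

Let $X_0$ collect the states $x_k^0$ that correspond to the columns of $\mathbf A$; these have $0\le k\le T+s-1$. Put $X_j:=\mu\varepsilon F^{s-1-j}G_b$ for $1\le j\le s-1$, and define
$$
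\mathcal H:=[\Gamma;\Gamma F;\dots;\Gamma F^{s-1}]\,[X_0\ X_1\ \cdots\ X_{s-1}] .
$$
This matrix has rank at most $N$. Its first block column converges, because for $0\le i\le s-1$ the expression
$$
\Gamma F^ix_k^0=\sum_{j\ge0}\big(K_{i+j}a_{k-1-j}+B_{i+j}a_{k-1-j+s}\big)
$$
involves $K$ only up to index $T+2s-3$ and $B$ only up to index $T+3s-3$. For $j\ge1$, block $(i,j)$ of $\mathcal H$ is $B_{i+s-1-j}$, which tends to zero when $i<j$. Therefore
$$
\mathcal H\to
\begin{bmatrix}
\bar O&0&\cdots&0\\
*&\bar B_{s-1}&\ddots&\vdots\\
\vdots&\ddots&\ddots&0\\
*&\cdots&*&\bar B_{s-1}
\end{bmatrix},\qquad \bar O:=\lim\Gamma X_0 .
$$
The $a$-rows of $\bar O$ lie within $\beta/\sqrt2$ of $\mathbf A$, so $\operatorname{rank}\bar O\ge n$ by (H1). The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. By (5), the limit has rank at least $n+(s-1)r>N$. This is impossible for a limit of matrices of rank at most $N$, so (4) holds. We fix such an $\varepsilon$.

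*Step 4: arbitrary initial states.* Run any feasible predictor on the whole record. Let $\eta_1$ be the norm of its error in the gaps, and $\eta_2$ the norm of its error at the observed times.

On each gap and the experiment that follows it, the output is $o_k$ plus a free response. In the gap, both the target and $o_k$ vanish, so the error has the norm of the free response. Lemma 1, applied to each output coordinate, shows that the free responses have total norm at most $\eta_1$ at the observed times. Hence
$$
\beta/\sqrt2<\eta\le\eta_1+\eta_2\le\sqrt2\,(\eta_1^2+\eta_2^2)^{1/2}.
$$
This gives $R_N\ge\beta/2$. ∎

**Remark 3.** The obstruction also occurs for stochastic data. For an uncut design, use each experiment as the impulse response of an independent unit white noise, and add the results. This gives a stationary moving-average process, and the probes make its spectral density positive definite. Its steady-state mean-square errors are the sums of the squared zero-state errors over the experiments. Step 2 and (4) therefore give the same separation for this process.

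### 3.2 Explicit Designs

**Proposition 2.** *The following designs exist, all with $p\le n$.*

*(a) For $n\ge s$ and $\lambda\ge1$: an uncut $(n-s+1,\lambda)$-hard design with $\tau\le n\sqrt s$.*

*(b) For $\lambda\ge1$: a cut $(n,\lambda/(2n))$-hard design with $\tau\le\sqrt{ns}$.*

*(c) Uncut $(\lfloor n/s\rfloor,1)$-hard designs with $\|\mathbf A\|_F\le\sqrt{ns}$ and $\tau$ arbitrarily small.*

*(d) Cut $(\lceil n/s\rceil,1)$-hard designs with $\|\mathbf A\|_F\le\sqrt{ns}$ and $\tau$ arbitrarily small.*

*(e) For $n=s-1$ and $\delta>0$: an uncut $(1,1)$-hard design with $\tau\le\binom{2n}{n}^{-1/2}+\delta$.*

*Proof of (a).* Let $p=r=n-s+1$. For $i=1,\dots,r$, burst $i$ is a pulse that grows as it crosses the channels:
$$
a_k=\lambda^{k+1}e_{i+k},\qquad 0\le k\le r-i .
$$
The terms with $k=0$ in (H2) sum to $\sum_i\lambda^2w_i^2=\lambda^2$.

Index the entries of a window by block $l\in\{1,\dots,s\}$ and channel $j\in\{1,\dots,r\}$. The difference $j-l$ takes $r+s-1=n$ values. For each value $d$, let $v_d$ have entry $\lambda^j$ where $j-l=d$, and zero elsewhere. These $n$ vectors are orthogonal, have norm at least $\lambda$, and are exactly the nonzero windows of burst $1$. This proves (H1).

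Each nonzero window of burst $i$ is some $\lambda^{1-i}v_d$ with the entries in channels $j<i$ deleted. The deleted entries have size $\lambda^{j+1-i}\le1$. So each of the at most $n^2$ columns of $\mathbf A$ lies within $\sqrt s$ of $\operatorname{span}\{v_d\}$. ∎

*Proof of (b).* Let $p=n$. Take the $n$ impulses $a_0=e_i$, followed by the cut burst $a_k=\lambda^{k+1}e_{k+1}$ for $0\le k<n$. The cut burst supplies $n$ columns of $\mathbf A$, and the other $ns$ columns are unit vectors. Hence $\tau\le\sqrt{ns}$. The last blocks of those $n$ columns form $\operatorname{diag}(\lambda,\dots,\lambda^n)$, which proves (H1).

Let $\eta^2$ be the sum in (H2). The impulses give $\sum_{j<n}\|\varphi_j\|^2\le\eta^2$. By Cauchy–Schwarz, time $k$ of the cut burst gives
$$
\lambda^{k+1}|w_{k+1}|\le\eta+\eta\sqrt n\,\lambda^k\le2\sqrt n\,\lambda^k\eta .
$$
Some $|w_{k+1}|$ is at least $1/\sqrt n$, so $\eta\ge\lambda/(2n)$. ∎

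*Proof of (c).* Let $r=\lfloor n/s\rfloor$. Take the impulses $a_0=e_i$ for $i\le r$; their terms with $k=0$ give (H2). On each of $n-rs$ further channels $i$, take a plateau $a_k=e_i/\sqrt M$ for $0\le k<M$, where $M\ge s$.

The impulse windows are $rs$ distinct coordinate vectors. Each plateau has $M-s+1$ identical windows, whose total squared norm is $(M-s+1)s/M\ge1$. These $n$ orthogonal directions give (H1). Each plateau has $2(s-1)$ other nonzero windows, each of squared norm at most $s/M$. Thus $\tau^2\le2ns^2/M\to0$. Finally, $\|\mathbf A\|_F^2=sp\le sn$. ∎

*Proof of (d).* Let $r=\lceil n/s\rceil$. Use $r-1$ uncut impulses, $n-1-(r-1)s\ge0$ plateaus on channels beyond $r$, and a final cut impulse $a_0=e_r$. The cut impulse supplies one coordinate vector, so there are again $n$ orthogonal directions. The estimates in (c) apply. ∎

*Proof of (e).* Take one scalar burst, made of the first $T+1$ Taylor coefficients of $(1-\varrho z)^{-n}$ with $0<\varrho<1$. Since $a_0=1$, (H2) holds. Identify $\mathbb R^s$, in reversed order, with the polynomials $\psi$ of degree at most $n$. As $T\to\infty$, the quadratic form of $\mathbf A\mathbf A^\top$ tends to
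$$
\psi\mapsto\frac1{2\pi}\int_0^{2\pi}\frac{|\psi(e^{\mathrm i\theta})|^2}{|1-\varrho e^{\mathrm i\theta}|^{2n}}\,d\theta .
$$
This equals $1$ at $\psi=(1-\varrho z)^n$, whose squared coefficient norm tends to $\binom{2n}n$ as $\varrho\to1$. This bounds $\tau=\sigma_{n+1}(\mathbf A)$ as claimed.

The minimum of the form over unit polynomials of degree below $n$ tends to infinity as $\varrho\to1$. Otherwise, compactness and Fatou's lemma would give such a polynomial with a zero of order $n$ at $1$. So (H1) holds when $\varrho$ is close to $1$ and $T$ is large. ∎

## 4 Recursive Predictors

The matching predictor has three parts. Delay lines reproduce the DMD forecast in $q$ selected output directions. A filter with $n$ states tracks the window. A fixed matrix extrapolates the remaining directions.

### 4.1 Delay Lines and Window Tracking

Split $\mathbf Y_f=[Y_-;Y_+]$, where $Y_+$ is the last block row.

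**Proposition 3.** *The following hold for every record.*

*(a) $R_{ns}\le D_n$.*

*(b) Let $U\in\mathbb R^{m\times q}$ have orthonormal columns, where $q\ge0$. Put $\Pi:=I-UU^\top$ and take any $L\in\mathbb R^{m\times m(s-1)}$. Then*
$$
R_{n+(s-1)q}\le\|\Pi Y_+-LY_-\|_F+s^2(1+\|L\|)D_n. \tag{6}
$$

*Proof of (a).* Any signal $h_{k+1}=\sum_{j=0}^{s-1}M_jy_{k-j}\in\mathbb R^q$ is produced by the delay line
$$
h_{k+1}=M_0y_k+\zeta_k^1,\qquad \zeta_{k+1}^j=\zeta_k^{j+1}+M_jy_k\quad(1\le j\le s-1), \tag{7}
$$
where $\zeta^s:=0$ and $\zeta_1^j:=\sum_{i=j}^{s-1}M_iy_{j-i}$. It is nilpotent and has $(s-1)q$ states. Write a solution of (1) as $\Theta=PQ^\top$, with $n$ columns in each factor. Take $h_{k+1}=Q^\top\mathbf y_k$, the state $[h_k;\zeta_k^1;\dots;\zeta_k^{s-1}]$, and the output $Ph_k$. ∎

*Proof of (b).* Let $\Theta$ solve (1), and set $g_k:=\mathbf y_k-\Theta\mathbf y_{k-1}$. With $J:=\operatorname{diag}(I_{m(s-1)},U^\top)$, define
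$$
z_k:=J\mathbf y_k=[y_{k-s+1};\dots;y_{k-1};U^\top y_k].
$$
Then $z_{k+1}=Sz_k+By_k+EU^\top y_{k+1}$. Here $S$ moves blocks $2,\dots,s-1$ up by one position and discards the rest, $B$ inserts into block $s-1$, and $E$ inserts into the last $q$ coordinates.

Let the columns of $P$ be an orthonormal basis of the range of $J\Theta$; there are at most $n$ of them. Generate $h_{k+1}:=E^\top J\Theta\mathbf y_k$ by (7), and run
$$
\xi_{k+1}=P^\top(SP\xi_k+By_k+Eh_{k+1}),\qquad \xi_1=P^\top z_1. \tag{8}
$$
Since $h_{k+1}$ is substituted from (7), the state consists only of $\xi$ and the $\zeta^j$. Its dimension is at most $n+(s-1)q$.

The path on $s-1$ vertices has largest eigenvalue $2\cos(\pi/s)$. Hence, for real $\alpha_j$,
$$
\sum_{j=1}^{s-2}\alpha_j\alpha_{j+1}\le\cos(\pi/s)\sum_{j=1}^{s-1}\alpha_j^2. \tag{9}
$$
Applied to block norms, this gives $|v^*Sv|\le\cos(\pi/s)\|v\|^2$ for complex $v$. Thus $\rho(P^\top SP)<1$, and the block triangular system (7)–(8) is stable.

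Put $u_k:=P^\top z_k-\xi_k$. Then $u_1=0$ and $u_{k+1}=P^\top SPu_k+f_{k+1}$, where
$$
f_{k+1}:=P^\top\big(S(I-PP^\top)z_k+EE^\top Jg_{k+1}\big).
$$
Write $\|\cdot\|_2$ for the $\ell^2$ norm over time. Since $(I-PP^\top)z_k=(I-PP^\top)Jg_k$, we have $\|f\|_2\le2D_n$.

Take the inner product of the recursion with $u_{k+1}$ and sum over $k$. Use Cauchy–Schwarz and (9), with $\alpha_j$ the $\ell^2$ norm of block $j$ of $Pu$. This yields
$$
\|u\|_2^2\le\cos(\pi/s)\|u\|_2^2+2D_n\|u\|_2 .
$$
Since $1-\cos(\pi/s)\ge4/s^2$ for $s\ge2$, we get $\|u\|_2\le s^2D_n/2$. Therefore
$$
\|z-P\xi\|_2\le D_n+\|u\|_2\le s^2D_n. \tag{10}
$$
Finally, let $\Omega:=\begin{bmatrix}I&0\\L&U\end{bmatrix}$ and use the output $\Omega P\xi_k$. We have $\|\mathbf y-\Omega z\|_2=\|\Pi Y_+-LY_-\|_F$ and $\|\Omega\|\le1+\|L\|$. Together with (10), this proves (6). ∎

**Remark 4.** On a closed record, $\mathbf Y_p$ is a column permutation of $\mathbf Y_f$. We may then repeat the argument with $z_k=\mathbf y_{k-1}$, a shift on $s$ blocks, no delay line, and $P$ spanning the range of $\Theta$. The output $\Theta P\xi_k$ gives
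$$
R_n\le\big(1+(s+1)^2\|\Theta\|\big)D_n .
$$
So $D_n=0$ implies $R_n=0$ on closed records, in agreement with [6, Theorem 1]. It also follows that closed counterexamples with $N\ge n$ must have large $\|\Theta\|$. Problem (1) places no bound on this norm.

### 4.2 Choice of Directions for a Constant Factor

We use the following theorem [15]. *Every matrix $Z$ has at most $n$ columns such that projecting $Z$ onto their span leaves a residual of squared Frobenius norm at most $(n+1)\sum_{i>n}\sigma_i(Z)^2$.*

The proof also works over $\mathbb C$. The claim is trivial if $\operatorname{rank}Z\le n$. Otherwise, sample an $n$-set $I$ of columns with probability proportional to $\det(Z_I^*Z_I)$. The expected squared residual is $(n+1)\mathsf e_{n+1}/\mathsf e_n$, where $\mathsf e_j$ is the $j$th elementary symmetric function of the $\sigma_i^2$. Moreover, $\mathsf e_{n+1}\le\mathsf e_n\sum_{i>n}\sigma_i^2$.

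**Proposition 4.** *Let $t=\min\{n,s-1\}$ and $q=n-t=(n-s+1)_+$. Every closed record satisfies $R_{n+(s-1)q}\le2^{t+1}s^2(n+2)D_n$.*

*Proof.* Append zero channels so that $m>q$, and take $\delta>D_n$.

A closed record extends to an $\ell$-periodic sequence. After right multiplication by the unitary Fourier matrix, every column of $\mathbf Y_f$ therefore has the form $v(\theta)\otimes c$, where $v(\theta):=[1;\theta;\dots;\theta^{s-1}]$, $|\theta|=1$, and $c\in\mathbb C^m$. Column selection gives
$$
\mathbf Y_f=\sum_{i=1}^n\big(v(\theta_i)\otimes c_i\big)\gamma_i^\top+\Delta,\qquad \|\Delta\|_F^2\le(n+1)\delta^2,
$$
for some $\gamma_i\in\mathbb C^\ell$.

Let $\psi\in\mathbb C^s$ be the coefficient vector of $z^{s-1-t}\prod_{i\le t}(z-\theta_i)$, and put $M:=\psi^\top\otimes I_m$. Then $\|M\|\le2^t$, the last block of $M$ is $I$, and $M$ annihilates the first $t$ terms of the sum. Only $q$ terms remain, so $\sigma_{q+1}(M\mathbf Y_f)^2\le4^t(n+1)\delta^2$. With $W:=\mathbf Y_f\mathbf Y_f^\top+\delta^2I$, we obtain
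$$
\sigma_{q+1}(MWM^*)\le\Lambda:=4^t(n+2)\delta^2. \tag{11}
$$

We now pass to real matrices. Partition $W$ according to $[Y_-;Y_+]$, and set
$$
L_0:=W_{+-}W_{--}^{-1},\qquad \Sigma:=[-L_0\ \ I]\,W\,[-L_0\ \ I]^\top .
$$
Writing $M=[M_-\ \ I]$ and completing the square gives
$$
MWM^*=\Sigma+(M_-+L_0)W_{--}(M_-+L_0)^*\succeq\Sigma .
$$
Thus $\sigma_{q+1}(\Sigma)\le\Lambda$ by (11).

Let $U$ contain $q$ leading eigenvectors of $\Sigma$. Take $L:=\Pi L_0$ and $V:=[-L\ \ \Pi]$. Then $VWV^\top=\Pi\Sigma\Pi\preceq\Lambda I$, so
$$
\|V\mathbf Y_f\|^2\le\Lambda,\qquad \delta^2\|V\|^2\le\Lambda .
$$
The matrix $V\mathbf Y_f$ is within Frobenius distance $\|V\|\delta$ of a matrix of rank at most $n$. Hence $\|V\mathbf Y_f\|_F^2\le(n+1)\Lambda$. Using $\|L\|\le\|V\|$ and $\delta\le\sqrt\Lambda$ in (6), we find
$$
R_{n+(s-1)q}\le\big(\sqrt{n+1}+2s^2\big)\sqrt\Lambda\le2^{t+1}s^2(n+2)\delta .
$$
Now let $\delta$ decrease to $D_n$. ∎

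### 4.3 Choice of Directions for a Vanishing Error

**Proposition 5.** *Implication (3) holds with $N=n+(s-1)\lceil n/s\rceil$. For closed records it holds with $N=n+(s-1)\lfloor n/s\rfloor$.*

*Proof.* Normalize $\|\mathbf Y_f\|_F=1$ and suppose that $D_n\to0$. It suffices to find, within any subsequence, a further subsequence with $R_N\to0$.

*Reduction to a limit.* The blocks of the vectors in the range of an optimal $\Theta$ span a subspace of $\mathbb R^m$ of dimension at most $ns$. After padding and rotating, we may assume that it lies in the first $ns$ channels. The rows of $\mathbf Y_f$ that belong to the other channels then have norm at most $D_n$.

Restrict the record to the first $ns$ channels and consider $\mathbf Y_f\mathbf Y_f^\top$. Along a subsequence, it converges to some $W\succeq0$ of rank at most $n$. Let $W'$ and $W''$ be the principal submatrices of $W$ on the first and last $s-1$ blocks. Before the limit, their difference telescopes:
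$$
W''-W'=ff^\top-f_0f_0^\top,\qquad f=[y_{\ell-s+2};\dots;y_\ell],\quad f_0=[y_{2-s};\dots;y_0].
$$
Both vectors have norm at most $1$, and they coincide for closed records. Passing to a further subsequence, we get in the limit
$$
W''\preceq W'+ff^\top, \tag{12}
$$
where we may take $f=0$ for closed records.

*The kernel of $W$.* Identify block vectors with vector polynomials $\psi(z)=\sum_{j=0}^{s-1}\psi_jz^j$. Let $\mathcal K_j$ consist of the elements of $\ker W$ of degree at most $j$. Let $\mathcal V_j\subseteq\mathbb R^{ns}$ be the space of their coefficients of $z^j$, and let $d_j$ be its codimension. Since $\mathcal K_j/\mathcal K_{j-1}\cong\mathcal V_j$,
$$
\sum_{j=0}^{s-1}d_j=\operatorname{rank}W\le n .
$$
By (12), if $\psi\in\mathcal K_{s-2}$ and $f^\top\psi=0$, then $z\psi\in\ker W$. Put $q:=d_{s-1}$.

Suppose first that $f^\top$ vanishes on $\mathcal K_{s-2}$, as it does for closed records. Then $\mathcal V_j\subseteq\mathcal V_{j+1}$ for every $j\le s-2$. So $sq\le n$, that is, $q\le\lfloor n/s\rfloor$.

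Otherwise, let $j_0$ be the least index for which $f^\top$ does not vanish on $\mathcal K_{j_0}$. For $j<j_0$, we still have $\mathcal V_j\subseteq\mathcal V_{j+1}$. For $j_0<j\le s-2$, subtracting an element of $\mathcal K_{j_0}$ makes $f^\top\psi=0$ without changing $\psi_j$, so the inclusion holds again. At $j=j_0$, the single constraint $f^\top\psi=0$ gives $d_{j+1}\le d_j+1$. Hence $d_j\ge q-1$ for all $j$. It follows that $n\ge s(q-1)+1$, that is, $q\le\lceil n/s\rceil$.

*The predictor.* Let the $q$ columns of $U$ be an orthonormal basis of $\mathcal V_{s-1}^\perp$. Each row of $\Pi=I-UU^\top$ lies in $\mathcal V_{s-1}$, so there is an $L$ with $[-L\ \ \Pi]W=0$. Extend $U$ and $L$ by zeros to the other channels. Along the subsequence, $\|L\|$ is constant and $\|\Pi Y_+-LY_-\|_F\to0$. Inequality (6) gives $R_{n+(s-1)q}\to0$. ∎

## 5 Case Study

The smallest closed example in which order $n$ fails has $n=s=2$. Propositions 1 and 2(c) give three scalar channels and four experiments separated by zeros:
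$$
\{a_0=1,\ b_{-2}=\mu\varepsilon\},\qquad\{a_0=\mu\},\qquad\{b_{-2}=\mu^2\varepsilon\},\qquad\{b_0=c_1=\mu\}.
$$
The rank-two map that predicts $[a_{k-1};a_k]$ by $[a_{k-1};(b_{k-2}-c_{k-1})/(\mu\varepsilon)]$ has error $O(\mu)$, while $\|\mathbf Y_f\|_F=\sqrt2+O(\mu)$. For small $\varepsilon$ and long gaps, every stable two-state predictor has error at least $1/2$. A third state, holding $b_{k-1}$, restores the error $O(\mu)$.

Equalizing the channel energies does not rule out such examples. An orthogonal change of coordinates can make the energies equal, and it leaves both errors unchanged.

Table 2 evaluates the thresholds for this example, for the orders $(3,20)$ used in the video study of [6], and for a larger rank. The entries are worst-case values and make no claim about that video data.

| $(n,s)$ | Constant factor, all | Constant factor, closed | Vanishing error, all | Vanishing error, closed |
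|---|---|---|---|---|
| $(2,2)$ | 4 | 3 | 3 | 3 |
| $(3,20)$ | 60 | 3 | 22 | 3 |
| $(50,20)$ | 1000 | 639 | 107 | 88 |

*Table 2. Exact worst-case predictor orders.*

## 6 Conclusions

We have determined how far the equivalence between rank-$n$ DMD and order-$n$ SID extends to stable linear recursive predictors, uniformly over the data. It extends at the same order for closed records with $s>n$. In the other cases extra states are necessary, and Table 1 gives their exact total. The best rate in (3) between the two thresholds remains open, as do the thresholds for a fixed number of outputs below $3n$.

## Appendix A: Long Gaps Control the Free Response

The following bound is uniform in $F$ and needs no stability margin.

**Lemma 1.** *For all integers $N\ge1$ and $h\ge0$ there is a $\nu$ with the following property. If $F\in\mathbb R^{N\times N}$, $\rho(F)\le1$, $c,x\in\mathbb R^N$, and $f_k:=c^\top F^{k+\nu}x$ for $k\ge-\nu$, then*
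$$
\sum_{k=0}^hf_k^2\le\sum_{k=-\nu}^{-1}f_k^2 .
$$

*Proof.* Suppose that there is a counterexample for every $\nu$. Scale each one so that the left side equals $1$; the right side is then less than $1$. By Cayley–Hamilton, each sequence obeys a monic recurrence of order $N$ with roots in the closed unit disk.

Pass to a subsequence on which the roots and every $f_k$ with $k\le h$ converge. The limit is nonzero, is square summable on $k\le h$, and obeys a recurrence of the same kind.

If a sequence $g$ is square summable on a left half-line and $g_{k+1}=\theta g_k$ with $|\theta|\le1$, then $|g_k|$ is nonincreasing in $k$, so $g=0$. Removing the linear factors of the recurrence one at a time shows that the limit is zero. This is a contradiction. ∎
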